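\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{s_{\min}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\saw}{\operatorname{saw}}

\title{\textbf{Smoothed Analysis of the Simplex Method\\ with Adaptive Adversaries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the Spielman--Teng theorem on the simplex method survives an \emph{adaptive} adversary, who sees each random constraint before choosing the distribution of the next. We use the model of Haghtalab, Roughgarden and Shetty: each of the $n$ constraints on $d$ variables has conditional density at most $1/\sigma$ times the uniform density on halfspaces. The central quantity is the \emph{shadow size}, the number of vertices of the projection of the feasible region onto a fixed plane. We show that it is quasi-polynomial, and that it is not polynomial.
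\begin{itemize}
\item Upper bound: Against every adaptive adversary the expected shadow size is $(n/\sigma)^{O(\log d)}$, and a two-phase simplex method solves the program with that many expected pivots. With $R$ rounds of adaptivity the bound is also $(n/\sigma)^{O(R)}$.
\item Lower bound: An adaptive adversary can force a shadow of size $d^{\Omega(\sqrt{\log(n/\sigma)})}$. This is superpolynomial already for $\sigma=1/10$ and $n=\mathrm{poly}(d)$.
\item Gaussian perturbations: In the original model of Spielman and Teng with noise level $\nu$, an adversary who picks the centers adaptively can force a shadow of size $d^{\Omega(1/\nu)}$, for $d^{-1/100}\le\nu\le(\ln d)^{-1/2}$. Adaptivity thus turns the polynomial dependence on $1/\nu$ into an exponential one.
\end{itemize}
\end{abstract}

\section{Introduction}

\paragraph{Smoothed analysis of linear programming.}
Spielman and Teng \cite{ST04} introduced smoothed analysis to explain why the simplex method is fast. They analyzed the shadow vertex rule, which walks along the boundary of a two-dimensional projection of the feasible region. This projection, the \emph{shadow}, can have exponentially many vertices \cite{Gol83,AZ99}. They proved that it has polynomially many in expectation once the constraints are perturbed by Gaussian noise. The bound has since been sharpened several times \cite{DS05,Ver09,DH20,HLZ23,BH25}. In all of these works the adversary is \emph{oblivious}: the whole program is written down before any noise is drawn.

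\paragraph{Constraints that depend on earlier constraints.}
Many linear programs are not produced that way. In cutting-plane methods and in constraint generation, a new constraint is computed from the program built so far, so it depends on the noise in the earlier constraints. Haghtalab, Roughgarden and Shetty \cite{HRS24} studied smoothed analysis under exactly this kind of dependence. They asked when adaptive adversaries are stronger than oblivious ones, and showed that adaptivity costs only logarithmic factors in online learning, isotropic online discrepancy, and dispersion. We take up their question for the algorithm with which smoothed analysis began.

\paragraph{The challenge of adaptive adversaries.}
The coupling of \cite{HRS24} places an adaptive smooth sequence inside a somewhat longer i.i.d.\ sample. This controls any quantity that can only grow when points are added. The shadow size is not such a quantity, since a new constraint can cut off almost all vertices. The known shadow bounds do not apply either. They fix most of the program and use the randomness left in the rest, and under adaptivity the later constraints can reveal that randomness.

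\paragraph{Our approach: resampling the end of a basis.}
We replace only the \emph{last $r$} constraints of a basis by independent ones. This costs a factor $(n/\sigma)^r$, but $r$ independent constraints are degenerate with probability $\varepsilon^{\Omega(r)}$, which pays for it. Doing so for $r=d,d/2,d/4,\dots$ loses one polynomial factor per scale. Our lower bound shows that losses really do accumulate across these scales.

\subsection{Overview of our Results}

A constraint $\ip{a}{x}\le b$ on $\R^d$ is a point $v=(a,b)$ of the unit sphere $S^d\subset\R^{d+1}$. As in \cite{HRS24}, a distribution on a sphere is \emph{$\sigma$-smooth} if its density with respect to the uniform distribution is at most $1/\sigma$.

\begin{definition}
An \emph{$R$-round $\sigma$-smooth adversary} splits $[n]$ in advance into at most $R$ consecutive batches. Conditioned on everything that happened before a batch, the vectors $v_i$ in that batch are independent and $\sigma$-smooth. The adversary is \emph{oblivious} if $R=1$ and \emph{adaptive} if $R=n$.
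\end{definition}

Let $\cP=\{x:\ip{a_i}{x}\le b_i\text{ for all }i\}$, and let $\Pi\subset\R^d$ be a plane fixed before the constraints are drawn. The \emph{shadow size} is the number of vertices of the orthogonal projection of $\cP$ onto $\Pi$.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
& Oblivious & Adaptive, upper bound & Adaptive, lower bound\\ \hline
$\sigma$-smooth & $\mathrm{poly}(n/\sigma)$ & $(n/\sigma)^{O(\log d)}$ & $d^{\Omega(\sqrt{\log(n/\sigma)})}$\\
& Theorem~\ref{thm:upper}, $R=1$ & Theorem~\ref{thm:upper} & Theorem~\ref{thm:smooth}\\ \hline
Gaussian noise $\nu$ & $\mathrm{poly}(d,\log n,1/\nu)$ & $d^{O(\nu^{-2}+\log n)}$ w.h.p. & $d^{\Omega(1/\nu)}$\\
& \cite{Ver09,DH20,HLZ23} & Section~\ref{sec:smoothproof} & Theorem~\ref{thm:gauss}\\ \hline
\end{tabular}
\caption{Shadow sizes. The parameter ranges for the lower bounds are given in the theorems.}
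\end{table}

\paragraph{Upper bound.} Our first result says that adaptivity cannot bring back the exponential worst case when $\sigma$ is at least inverse polynomial.

\medskip\noindent\textbf{Theorem \ref{thm:upper}} (Informal)\textbf{.} \emph{Against an $R$-round $\sigma$-smooth adversary, the expected shadow size and the expected number of pivots of a two-phase simplex method are at most $(n/\sigma)^{O(\min\{R,\log d\})}$.}\medskip

The case $R=1$ serves as the oblivious baseline for the separation below.

\paragraph{Lower bounds.} No polynomial bound holds against adaptive adversaries.

\medskip\noindent\textbf{Theorem \ref{thm:smooth}} (Informal)\textbf{.} \emph{An adaptive $\frac1{10}$-smooth adversary with $n=d^{16}$ constraints can force a shadow of size $n^{\Omega(\sqrt{\log n})}$ with constant probability.}\medskip

In the model of \cite{ST04} the constraints are $\ip{a_i}{x}\le1$, where $a_i$ is Gaussian with a center of norm at most $1$ and covariance $\nu^2I$. There the separation is exponential.

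\medskip\noindent\textbf{Theorem \ref{thm:gauss}} (Informal)\textbf{.} \emph{If each center may depend on the earlier constraints, then at most $2d$ constraints suffice to force a shadow of size $d^{\Omega(1/\nu)}$ with high probability.}\medskip

Two things remain open. For $n/\sigma=\mathrm{poly}(d)$ large enough, we place the exponent of $n/\sigma$ between $\sqrt{\log d}$ and $\log d$ but do not determine it. Also, our lower bounds concern the shadow on a fixed plane, which is the quantity bounded in \cite{ST04}. They do not rule out a polynomial bound for some other pivot rule.

\section{Overview of the Techniques and Analysis}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a matrix $N$, let $\smin(N)=\min_{|\alpha|=1}|N^\top\alpha|$. The letter $C$ denotes absolute constants that may change from line to line. The standard facts (G1)--(G4) are stated in Appendix~\ref{app:facts}.

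\subsection{Shadow Bases and the Resampling Lemma}

\begin{definition}
Fix $v_1,\dots,v_n\in\R^D$ and a three-dimensional subspace $W\subseteq\R^D$. A set $B$ of $D-1$ indices is a \emph{shadow basis} if
\begin{itemize}
\item[(i)] some $x\ne0$ has $\ip{v_i}{x}=0$ for $i\in B$ and $\ip{v_i}{x}>0$ for $i\notin B$, and
\item[(ii)] $\sum_{i\in B}y_iv_i\in W$ for some nonzero $y\ge0$.
\end{itemize}
\end{definition}

Smooth vectors are almost surely in general position with each other and with $W$, and we assume this throughout. Take $D=d+1$, $W=\Pi\times\R$ and $n>d$. Each vertex of the shadow is the image of a vertex $x$ of $\cP$ that maximizes a nonzero objective in $\Pi$. The constraints tight at $x$ form a shadow basis: (i) holds with the vector $(-x,1)$, and (ii) holds by duality. So it suffices to count shadow bases.

The count is not monotone, but one monotonicity remains: \emph{a shadow basis is still a shadow basis after we delete vectors outside it.} We combine this with the next lemma. For nonempty $J\subseteq[n]$, let $O(J)$ be the set of indices outside $J$ that lie in the batch of $\min J$ or in an earlier batch.

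\begin{lemma}[Resampling]\label{lem:resample}
Let $|J|=r$, and let $u_1,\dots,u_r$ be uniform unit vectors, independent of each other and of the adversary. For every measurable $f\ge0$,
\[
\E f(v_{O(J)},v_J)\le\sigma^{-r}\,\E f(v_{O(J)},u_1,\dots,u_r).
\]
Moreover, $(v_{O(J)},u_1,\dots,u_r)$ is the output of an $R$-round $\sigma$-smooth adversary with at most $n$ vectors.
\end{lemma}
\begin{proof}
Replace the vectors of $J$ one at a time, from last to first. When $v_i$ is replaced, the other arguments of $f$ are fresh uniform vectors or belong to batches no later than that of $i$. Conditioned on them $v_i$ is $\sigma$-smooth, so the replacement costs a factor $1/\sigma$. For the last statement, put $u_1,\dots,u_r$ into the batch of $\min J$.
\end{proof}

\subsection{The General Framework}

\paragraph{Upper bound.}
Let $Z^*$ be the largest expected number of shadow bases that any adversary can achieve. After resampling, we face an \emph{arbitrary} old program together with $r$ Gaussian constraints. The old program might have exponentially many candidate bases, so we cannot take a union bound over them. We show instead that the Gaussian constraints are rarely degenerate \emph{conditioned on completing a given basis}. The resampled program again comes from a smooth adversary, so degenerate bases contribute at most $Z^*/2$. The other bases are well conditioned, and we count them by arc length.

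\paragraph{Lower bound.}
The adversary uses only $k-2$ more constraints than variables. The vectors $y$ with $\sum_i y_ia_i\in\Pi$ then form a $k$-dimensional space, and the shadow is polar to a projection of its nonnegative part. She designs this space in advance so that the projection has $d^{\Omega(k)}$ edges. She steers toward the design by letting each block of constraints cancel the noise of the previous block in $k$ prescribed combinations.

It is enough to cancel the noise in the directions that are not spanned by much earlier constraints. With $r$ such directions left and means of norm $H$, a block needs about $kr/H^2$ constraints. Hence about $H^2/k$ blocks fit into each halving of $r$, and about $(H^2/k)\log d$ fit in total. The design needs about $k\log d$ blocks, so $k$ can be of order $H$. A smooth adversary can simulate $H\approx\sqrt{\log(n/\sigma)}$.

\section{Shadow Bounds against Smooth Adaptive Adversaries}

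\begin{theorem}[Upper bound]\label{thm:upper}
Let $n>d\ge2$ and let the constraints come from an $R$-round $\sigma$-smooth adversary. For every fixed plane, the expected shadow size is at most $(n/\sigma)^{C\min\{R,\log d\}}$. For every fixed objective, a two-phase shadow vertex method finds an optimal solution, or certifies that there is none, with the same bound on its expected number of pivots.
\end{theorem}

\subsection{Overview of Existing Approaches and their Need for Obliviousness}

The proofs in \cite{ST04,DS05,DH20} bound the perimeter or total angle of a polar polygon, and show that an edge is long on average when it is present. To do so they condition on the constraints outside a basis and use the randomness inside it. With an adaptive adversary this conditioning can nearly determine the early members of the basis. We keep the comparison of perimeter with edge length, but use the randomness of only the last eight members. This is enough when the other members are well conditioned, and Lemma~\ref{lem:nondeg} will show that they usually are.

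\subsection{Reducing Adaptivity to Obliviousness via Resampling}

In this subsection $n\ge D-1\ge9$. We fix unit vectors $(v_i)_{i\in O}$ in general position, with $|O|\le n$. Let $G$ be an $r\times D$ standard Gaussian matrix, where $8\le r\le D-1$. For $I\subseteq O$ of size $D-1-r$, let $V_I$ have rows $(v_i)_{i\in I}$. Let $\mathcal E_I$ be the event that both of the following hold.
\begin{itemize}
\item[(P)] Some $x\ne0$ has $V_Ix=0$, $Gx=0$, and $\ip{v_i}{x}>0$ for $i\in O\setminus I$.
\item[(D)] $V_I^\top y+G^\top\lambda\in W$ for some $(y,\lambda)\ne0$ with $y\ge0$.
\end{itemize}
Let $\mathcal E_I^+$ be the same event with $\lambda\ge0$ also required. It says that $I$ and the rows of $G$ form a shadow basis. Flipping signs of rows of $G$ gives
\begin{equation}\label{eq:flip}
\Pr[\mathcal E_I^+]\le\Pr[\mathcal E_I]\le2^r\Pr[\mathcal E_I^+].
\end{equation}

\paragraph{Conditioning on the vertex.}
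Let $F=\ker V_I$, of dimension $r+1$, and let $x$ span $F\cap\ker G$. The event (P) depends only on the line through $x$. By (G4), given this line, the restriction of $G$ to $x^\perp$ has density proportional to $|\det(G|_{F\cap x^\perp})|$ with respect to the standard Gaussian.

Almost surely $W_x=W\cap x^\perp$ is a plane. Let $F_1=F\cap x^\perp\cap W_x^\perp$, of dimension $r-2$, and let $G_1=G|_{F_1}$. Let $Y=\ker G_1^\top$, a plane in $\R^r$. It consists of those $\lambda$ with $G^\top\lambda\in\spn(v_I)+W_x$. So there are unique linear maps $y(\cdot)$ and $T$ on $Y$ with
\[
T\lambda=V_I^\top y(\lambda)+G^\top\lambda\in W_x .
\]
The event (D) says that the cone $\Theta=\{\lambda\in Y:y(\lambda)\ge0\}$ is not $\{0\}$.

Write $\pi_F$ for the projection onto $F$. Then $F\cap x^\perp$ is the orthogonal sum of $F_1$ and $\pi_FW_x$. In this decomposition, and the decomposition $Y^\perp\oplus Y$ of $\R^r$, the matrix $G|_{F\cap x^\perp}$ is block triangular. Also $\pi_FG^\top\lambda=\pi_FT\lambda$ on $Y$. Hence, given $x$,
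\begin{equation}\label{eq:tilt}
G|_{x^\perp}\text{ has density proportional to }\vol(G_1)\,|\det T|\text{ with respect to the Gaussian},
\end{equation}
where $\vol(G_1)=\det(G_1^\top G_1)^{1/2}$.

Set $\varepsilon=(\sigma/n)^{100}$. Normalize the first $m=\lfloor r/2\rfloor$ rows of $G$ to unit length and project them onto $(W+\spn v_I)^\perp$. Call $G$ \emph{degenerate for $I$} if the resulting matrix has $\smin<\varepsilon$.

\begin{lemma}\label{lem:nondeg}
$\Pr[\mathcal E_I\text{ and $G$ is degenerate for }I]\le2r(\sigma/n)^{6r}\Pr[\mathcal E_I]$.
\end{lemma}
\begin{proof}
The lengths of the rows of $G$ are independent of $\mathcal E_I$. By (G2), one of them exceeds $\varepsilon^{-1/2}$ with probability at most $r2^{D/2}e^{-1/(4\varepsilon)}\le r(\sigma/n)^{6r}$.

Now condition on an $x$ satisfying (P). Under the Gaussian measure on $x^\perp$, fix $G_1$ and an orthonormal basis $\lambda_1,\lambda_2$ of $Y$. Then $G^\top\lambda_1$ and $G^\top\lambda_2$ are independent standard Gaussians in $\spn(v_I)+W_x$, and they determine both (D) and $|\det T|$. So the conditional expectation of $|\det T|\mathbf 1_{\rm(D)}$ does not depend on $G_1$. By \eqref{eq:tilt}, given $x$ and $\mathcal E_I$, the matrix $G_1$ has density $\vol(G_1)/\E\vol(G_1)$ with respect to the Gaussian. By (G2), the second moment of this density is at most $\prod_{i=3}^r\frac{i}{i-1}=r/2$.

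Choose an $(r-3)$-dimensional subspace of $F_1\cap W^\perp$. If $G$ is degenerate and its rows have length at most $\varepsilon^{-1/2}$, then its first $m$ rows restricted to this subspace have $\smin<\sqrt\varepsilon$. We have $r-2-m\ge r/4$. So by (G2) and (G3), this event has Gaussian probability at most $m(m\varepsilon)^{r/8}$. By Cauchy--Schwarz its conditional probability is at most $r(n\varepsilon)^{r/16}\le r(\sigma/n)^{6r}$.
\end{proof}

Call $I$ \emph{$\kappa$-good} if the matrix obtained by stacking an orthonormal basis of $W$ on $V_I$ has $\smin\ge\kappa$.

\begin{lemma}\label{lem:arc}
For $r=8$ and $0<\kappa\le1$, the sum of $\Pr[\mathcal E_I]$ over all $\kappa$-good $I$ is at most $Cn^5\kappa^{-3}$.
\end{lemma}
\begin{proof}
The \emph{angle} of a planar cone is the length of its intersection with the unit circle. For $\kappa$-good $I$ and $\lambda\in Y$, both $|y(\lambda)|$ and $|T\lambda|$ are at most $|G^\top\lambda|/\kappa$. Put $\rho=10n$, $\delta=1/(D\rho)$ and $\alpha=\delta\kappa/(6\rho)$.

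\emph{Step 1: $\Theta$ is often wide.}
Suppose $\mathcal E_I$ holds and the Frobenius norm of $G$ is at most $\rho$. Take a unit vector $\lambda\in\Theta$. One of the sixteen vectors $u\in\{\pm e_1,\dots,\pm e_8\}$ has $\ip{u}{\lambda}\ge1/3$. Replace $G$ by $G-\delta u(\sum_{i\in I}v_i)^\top$. This does not change $G|_F$, so it preserves $x$, (P) and $Y$. It adds at least $\delta/3$ to every entry of $y(\lambda)$. The new matrix has norm at most $2\rho$, so the new cone $\Theta$ has angle at least $\alpha$.

For fixed $u$ the replacement is a translation of length at most $1/\rho$, and it lowers the Gaussian density by a factor of at most $e^2$. Let $G^\circ$ be $G$ with the $W_x$-components of its rows set to zero. Let $\mathcal A_I$ be the event that (P) holds, $\Theta$ has angle at least $\alpha$, and $\|G^\circ\|\le2\rho$. Bounding the tail of the Frobenius norm by (G2), we get
\[
\Pr[\mathcal E_I]\le2^{-n}+16e^2\Pr[\mathcal A_I].
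\]

\emph{Step 2: $T$ does not collapse $\Theta$.}
The pair $(x,G^\circ)$ determines $G_1$, $Y$, $y(\cdot)$ and hence $\mathcal A_I$. Condition on such a pair in $\mathcal A_I$. By \eqref{eq:tilt}, $T$ has density proportional to $|\det T|$ with respect to the law of $\tilde T=T_0+\Gamma$. Here $\Gamma$ is a standard $2\times2$ Gaussian matrix and $\|T_0\|\le2\rho/\kappa$. The map $T$ multiplies angles by at least $\smin(T)/\|T\|$, and
\[
\E\Big[\frac{\smin(T)}{\|T\|}\Big]=\frac{\E\,\smin(\tilde T)^2}{\E|\det\tilde T|}\ge\frac{\kappa^2}{C\rho^2},
\]
because $\Pr[\smin(\tilde T)<u]\le3u$ by (G3). So the conditional expected angle of $T\Theta$ is at least $\alpha\kappa^2/(C\rho^2)$.

\emph{Step 3: the angles sum to at most $2\pi$.}
Let $K$ be the intersection of $W$ with the sum of $\operatorname{cone}(v_O)$ and the row space of $G$. If (P) holds for $I$, then $\ip{\cdot}{x}$ is nonnegative on $K$ and vanishes on $T\Theta\subseteq K$. So $T\Theta$ lies in the boundary of $K$ in $W$. A vector in the cones of two different sets $I,I'$ is a combination of $v_{I\cap I'}$ and the rows of $G$. These span at most $D-2$ dimensions and almost surely meet $W$ in at most a line. Thus the cones do not overlap except in rays. The boundary of a convex cone in $\R^3$ meets the unit sphere in length at most $2\pi$.

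It follows that $\sum_I\Pr[\mathcal A_I]\le C\rho^2/(\alpha\kappa^2)\le Cn^5\kappa^{-3}$. There are at most $2^n$ sets $I$, so Step 1 completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Fix $D$ and $W$. Let $Z^*\le2^n$ be the supremum of the expected number of shadow bases over all $R$-round $\sigma$-smooth adversaries with at most $n$ vectors. If $D-1\le8$ then $Z^*\le n^8$, so assume $n\ge D-1\ge9$.

Call $J\subseteq B$ a \emph{tail} of $B$ if $B\setminus J\subseteq O(J)$. Call the tail \emph{degenerate} if $|J|\ge9$ and the matrix $V_J$, with rows in time order, is degenerate for $B\setminus J$. If $J$ is a tail of a shadow basis $B$, then $B$ is also a shadow basis of the subsequence indexed by $O(J)\cup J$.

\paragraph{Bases with a degenerate tail.}
Fix $J$ of size $r\ge9$, and realize the uniform vectors in Lemma~\ref{lem:resample} as the normalized rows of $G$. By Lemmas~\ref{lem:resample} and~\ref{lem:nondeg} and by \eqref{eq:flip}, the expected number of shadow bases with degenerate tail $J$ is at most
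\[
\sigma^{-r}\cdot2r(\sigma/n)^{6r}\cdot2^r\;\E\sum_{I\subseteq O(J)}\Pr_G[\mathcal E_I^+]\;\le\;\sigma^{-r}\cdot2r(\sigma/n)^{6r}\cdot2^rZ^*.
\]
The inequality holds because the sum counts shadow bases of the resampled sequence. There are at most $n^r$ sets $J$ of size $r$. So these bases contribute at most $\sum_{r\ge9}2(4n^{-5})^rZ^*\le Z^*/2$ in total.

\paragraph{The remaining bases.}
Let $B$ have no degenerate tail. Let $J_0$ be its last eight elements and $I=B\setminus J_0$. We claim that $I$ is $\kappa$-good for
\[
\kappa=(\varepsilon/3D)^{\min\{R,\log_2D\}}.
\]
We use the following observation. Suppose $\smin(N)\ge\kappa'$, and $N'$ has at most $D$ unit rows whose projections orthogonal to the rows of $N$ have $\smin\ge\varepsilon'$, where $\kappa',\varepsilon'\le1$. Then the stacked matrix has $\smin\ge\kappa'\varepsilon'/(3\sqrt D)$. Indeed, if $w=N^\top\alpha+N'^\top\alpha'$, then $|\alpha'|\le|w|/\varepsilon'$ and $|\alpha|\le(|w|+\sqrt D|\alpha'|)/\kappa'$.

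Start from an orthonormal basis of $W$ and add the vectors of $B$ in groups, in either of two ways.
\begin{itemize}
\item \emph{By halving.} While $r\ge9$ vectors remain, they form a tail, and we add the first $\lfloor r/2\rfloor$ of them. Here $\varepsilon'=\varepsilon$, and at most $\log_2D$ groups cover $I$.
\item \emph{By batches.} Add the elements of $I$ one batch at a time. For $i\in I$, the set consisting of $i$, the elements of $B$ in later batches, and $J_0$ is a tail with first element $i$. So $v_i$ is at distance at least $\varepsilon$ from the span of $W$ and the other vectors of $I$ in its own and earlier batches. By (G3) we may take $\varepsilon'=\varepsilon/\sqrt D$.
\end{itemize}
This proves the claim. Now apply Lemmas~\ref{lem:resample} and~\ref{lem:arc} to each of the at most $n^8$ choices of $J_0$. We obtain
\[
Z^*\le Z^*/2+(n/\sigma)^8\cdot Cn^5\kappa^{-3},
\]
and therefore $Z^*\le(n/\sigma)^{C\min\{R,\log D\}}$.

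\paragraph{The algorithm.}
We use Borgwardt's dimension-by-dimension method followed by interpolation \cite{Bor87,Ver09,DH20}. Rotate so that the objective is $x_1$. Scale each constraint by an independent $\chi_{d+1}$ length, and draw independent $\beta_i=|N(0,1)|$. Given the past, $(a_i,\beta_i,b_i)$ has density at most $2/\sigma$ with respect to the standard Gaussian. So the direction of its projection onto any fixed set of coordinates is $\sigma/2$-smooth.

Phase I maximizes $x_1$ subject to $\ip{a_i}{x}\le\beta_i$ and $x_{j+1}=\dots=x_d=0$, for $j=1,\dots,d$. The case $j=1$ is trivial. The optimum of stage $j-1$ lies on an edge of the stage-$j$ polyhedron that projects to the boundary of its shadow on $\spn(e_1,e_j)$. We follow that boundary to the next optimum. If we meet an improving ray, the input program has no optimal solution.

Phase II follows the shadow of $\{(x,\theta):\ip{a_i}{x}\le(1-\theta)\beta_i+\theta b_i\}$ on the coordinates $(x_1,\theta)$, starting from $\theta=0$. It reaches the optimum at $\theta=1$, or finds that $\theta$ cannot reach $1$ and the program is infeasible. The bases it visits are shadow bases of the vectors $(a_i,\beta_i,b_i)$, with $W$ spanned by the first and the last two coordinates. In all, the algorithm follows at most $d$ shadows, and the bound on $Z^*$ applies to each. \qed

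\section{Adaptive Smooth Adversaries and Large Shadows}

There is an absolute constant $c_0>0$ such that the following hold for all large $d$ and every plane $\Pi\subset\R^d$.

\begin{theorem}[Gaussian lower bound]\label{thm:gauss}
Let $\sqrt{\ln d}\le H\le d^{1/100}$. There is an adversary that draws at most $2d$ vectors $a_i\sim N(\mu_i,I_d)$, with $\mu_i$ a function of $a_1,\dots,a_{i-1}$ and $|\mu_i|\le H$, such that with probability $1-o(1)$ the shadow of $\{x:\ip{a_i}{x}\le1\ \forall i\}$ has at least $d^{c_0H}$ vertices.
\end{theorem}

Dividing the $a_i$ by $H$ gives the normalization of \cite{ST04} with $\nu=1/H$.

\begin{theorem}[Smooth lower bound]\label{thm:smooth}
Let $\sigma\le1/10$, $n\ge4d$ and $d^{16}\le n/\sigma\le\exp(d^{1/50})$. There is an adaptive $\sigma$-smooth adversary for which, with probability at least $1/6$, the shadow has at least $d^{c_0\sqrt{\ln(n/\sigma)}}$ vertices.
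\end{theorem}

\subsection{A Parametric Program that Tolerates Errors}

We first describe the target of the adversary. It is a relative of the deformed products of \cite{Gol83,AZ99}, and we count its pieces by counting oscillations, as in \cite{Tel16}.

Let $k=2L+2$, let $M$ be even, and put $\omega_0=20k$. Write $\xi\in\R^k$ as $(\omega,t,p_1,q_1,\dots,p_L,q_L)$. The coordinates $\omega,t$ have level $0$, and $p_\ell,q_\ell$ have level $\ell$. For $0<\varepsilon<1$ let $\|\xi\|_\varepsilon=\sum_i\varepsilon^{\lev(i)}|\xi_i|$. Put $t_1=t$ and $t_{\ell+1}=M^2(p_\ell-q_\ell)$. For $1\le\ell\le L$ and integers $|j|\le2M$, define
\[
F_{\ell,j}(\xi)=\left\{\begin{array}{ll}p_\ell&j\text{ even}\\ q_\ell&j\text{ odd}\end{array}\right\}-\frac{2j}{M}\,t_\ell+\frac{j^2}{M^2}\,\frac{\omega}{\omega_0}.
\]
A \emph{family} is the set of these forms with a given $\ell$ and a given parity of $j$. Let $\mathcal B$ be the box where $|\omega-\omega_0|\le1$ and all other coordinates lie in $[-5,5]$.

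\begin{lemma}\label{lem:zigzag}
Suppose $kM^2(\varepsilon+\eta)$ is below a small absolute constant. Let $\Phi_\omega,\Phi_t,\Phi_*,\hat F_{\ell,j}$ be linear forms such that, for all $\xi$,
\begin{gather}
|\Phi_\omega-\omega|,\quad|\Phi_t-t|,\quad\Big|\Phi_*-\sum_\ell\varepsilon^\ell(p_\ell+q_\ell)\Big|\ \le\ \eta\|\xi\|_\varepsilon,\label{eq:h1}\\
|\hat F_{\ell,j}-F_{\ell,j}|\le\eta\min\{\|\xi\|_1,\ \varepsilon^{-\ell}\|\xi\|_\varepsilon\}.\label{eq:h2}
\end{gather}
Then for each $\tau\in[-1,1]$ the program
\[
\psi(\tau)=\min\{\Phi_*:\ \Phi_\omega=\omega_0,\ \Phi_t=\tau,\ \hat F_{\ell,j}\ge0\ \forall\ell,j\}
\]
has a unique solution $\xi(\tau)$, and it lies in $\mathcal B$. Moreover $\psi(0)\le1$, and $\psi$ has at least $M^L$ affine pieces on $[-1,1]$.
\end{lemma}
\begin{proof}
For $|t|\le2$, let $\delta_0(t)$ and $\delta_1(t)$ be the distances from $t$ to the points $j/M$ with $j$ even and with $j$ odd. They sum to $1/M$. The maximum of $2jt/M-j^2/M^2$ over one parity is $t^2-\delta_0(t)^2$ or $t^2-\delta_1(t)^2$. The function $\saw(t)=M^2(\delta_1(t)^2-\delta_0(t)^2)$ takes values in $[-1,1]$, and $\saw(j/M)=(-1)^j$.

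\emph{A feasible point.} Given $\xi\in\mathcal B$, freeze the errors $\Phi_\omega-\omega$, $\Phi_t-t$ and $\hat F_{\ell,j}-F_{\ell,j}$ at their values at $\xi$. Each is at most $25k\eta$ in absolute value. With these frozen errors, solve the two equations for $\omega',t'$. Then for $\ell=1,2,\dots$ let $p'_\ell,q'_\ell$ be the smallest values that satisfy the inequalities of level $\ell$. By induction $|t'_\ell|\le2$, the values $p'_\ell,q'_\ell$ are within $30k\eta$ of the two maxima above, and
\begin{equation}\label{eq:saw}
|t'_{\ell+1}-\saw(t'_\ell)|\le60kM^2\eta\le1/4 .
\end{equation}
So $\xi\mapsto\xi'$ maps $\mathcal B$ continuously into itself. By Brouwer's theorem it has a fixed point $\xi(\tau)$. This point is feasible, satisfies \eqref{eq:saw}, and has a tight inequality in each of the $2L$ families.

\emph{Optimality.} Pick one tight form $\hat F_{\ell,j}$ in each family and multiply it by $\varepsilon^\ell$. Together with $\Phi_\omega$ and $\Phi_t$ this gives $k$ forms. In the coordinates $\varepsilon^{\lev(i)}\xi_i$, their matrix differs from the identity by at most $4M^2\varepsilon+\eta$ in each entry. The coefficient vector of $\Phi_*$ differs from $(0,0,1,\dots,1)$ by at most $\eta$ in each entry. So the $k$ forms are a basis, and in this basis $\Phi_*$ has positive coefficients on the $2L$ inequalities. Hence $\xi(\tau)$ is the unique optimum. Also $\psi(0)\le10\sum_\ell\varepsilon^\ell+25k\eta\le1$.

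\emph{Counting pieces.} By uniqueness, $\xi(\tau)$ is affine on each closed interval on which $\psi$ is affine. In particular it is continuous. As $\tau$ runs over $[-1,1]$, the value $t_1$ crosses $[-\frac12,\frac12]$. During one such crossing by $t_\ell$, it visits in order the $M+1$ points $j/M$ with $|j|\le M/2$. By \eqref{eq:saw}, $t_{\ell+1}$ then crosses $[-\frac12,\frac12]$ at least $M$ times. So $t_{L+1}$ crosses it at least $M^L$ times and changes sign each time. An affine piece accounts for at most one sign change.
\end{proof}

\subsection{The Adversary}

\paragraph{Parameters.}
Let $\Lambda$ be a large absolute constant. The constants $C$ do not depend on $\Lambda$, and $d$ is large in terms of $\Lambda$. Let $k=2L+2$ be the largest even integer with $C_1\Lambda k\le H$, where $C_1\ge1$ is the constant in Claim~\ref{cl:means}. Put $h=\Lambda k$. Let $M$ be the largest even integer below $d^{1/100}$, and put
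\[
s=\lceil\tfrac1{10}\log_2d\rceil,\qquad\varepsilon=2^{-s},\qquad\eta=d^{-1/3}.
\]
These satisfy the condition of Lemma~\ref{lem:zigzag}. Coordinate $i$ of $\R^k$ has \emph{anchor} $\beta(i)=1+s\lev(i)$. The last anchor is $b^*=1+sL$.

\paragraph{Blocks.}
The vectors arrive in blocks $b=1,\dots,B$, as the rows of matrices $A_b$. Set
\[
g_b=\exp\Big(\frac{B-b}{\Lambda^2k}\Big),\qquad\rho_b=h\sqrt{g_b},\qquad m_b=\lfloor kg_b\rfloor .
\]
Block $b$ has $m_b$ \emph{ordinary} rows. Block $1+s\ell$ also has $4M+1$ \emph{special} rows, one for each form $F_{\ell,j}$. Take $B$ maximal with $2+\sum_{b<B}m_b+L(4M+1)\le d$, and enlarge $m_1$ to obtain equality. Let $n_b$ be the size of block $b$. Then $n_B=k$, and there are $d-2+k$ rows in all.

Put $r_b=\sum_{b\le c<B}n_c$. Summing geometric series gives
\begin{equation}\label{eq:sizes}
\begin{gathered}
n_b\le4kg_b=\frac{4\rho_b^2}{\Lambda^2k},\qquad\frac{\rho_b^2}{2}\le h^2+r_b\le9\rho_b^2,\qquad\frac dC\le\rho_1^2\le Cd,\\
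b^*+1<B\le C\Lambda^2k\ln d,\qquad\rho_b\ge d^{0.45}\ \text{ for }b\le b^*+1 .
\end{gathered}
\end{equation}
For the last two bounds, note that $B-1=\Lambda^2k\ln g_1$ while $b^*\le k\log_2d$. We also use a formal block $0$ with $n_0=2$ and $\rho_0=\rho_1$.

\paragraph{The design.}
Let $U_b$ be an $m_b\times k$ matrix with orthonormal columns and entries at most $\sqrt{2/m_b}$ in absolute value, whose $\omega$-column is constantly $1/\sqrt{m_b}$. The first $k$ columns of the discrete cosine matrix will do. We extend $U_b$ to the special rows in two ways. In $\bar U_b$ these rows are zero. In $T_b$ they are the coefficient vectors of $F_{\ell,j}/M^3$. Then $\bar U_b^\top T_b=I$. Each $F_{\ell,j}$ has norm at most $7M^2$, so $\|T_b\|\le2$. For block $0$ define
\[
T_0x=\Big(x(\omega)-k^{-1/2}\sum_{\lev(i)\ge1}x(i),\ \ x(t)\Big).
\]
Let $\Delta_b$ be the $k\times k$ diagonal matrix whose $i$th entry is $1/2$ if $1\le b<\beta(i)$, and $1$ otherwise. For $0\le b<B$ put
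\[
K_b=4\,T_b\,\Delta_b\,\bar U_{b+1}^\top .
\]

\paragraph{The strategy.}
Let $A_0=N_0$ be $-\rho_0$ times a $2\times d$ matrix whose rows are an orthonormal basis of $\Pi$. Let $V_b$ be the span of the rows of $A_0,\dots,A_b$, with $V_b=\{0\}$ for $b<0$. Let $P_b$ be the orthogonal projection onto $V_{b-k}^\perp$. For $1\le b<B$, let $E_b$ have $n_b$ orthonormal rows in $V_{b-1}^\perp$, chosen as a function of $V_{b-1}$, and let $E_B=0$. With $G_b$ a fresh standard Gaussian matrix, the adversary plays
\[
A_b=N_b-K_{b-1}^\top N_{b-1}P_{b-1},\qquad\text{where }N_b=hE_b+G_b .
\]
The subtracted term has its rows in $V_{b-1}$. So $V_b$ is spanned by $V_{b-1}$ and the rows of $N_b$. Almost surely $\dim V_{b-1}^\perp=r_b$ and $V_{B-1}=\R^d$.

\begin{claim}\label{cl:means}
With probability $1-o(1)$, every row has conditional mean of norm at most $C_1\Lambda k$.
\end{claim}
\begin{proof}
The projection $P_{b-1}$ is determined before $G_{b-1}$ is drawn. By \eqref{eq:sizes} its rank is at most $C\rho_b^2$. So (G1) gives $\|N_{b-1}P_{b-1}\|\le C\rho_b$, except with probability $e^{-k}$. Each column of $K_{b-1}$ has norm at most $8\sqrt{2k/m_b}\le16/\sqrt{g_b}$. The mean therefore has norm at most $h+C\rho_b/\sqrt{g_b}\le C_1\Lambda k$. Finally $Be^{-k}=o(1)$, because $k=\Omega(\sqrt{\ln d})$.
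\end{proof}

If a mean would exceed $H$, the adversary uses mean zero from then on. This has probability $o(1)$, so we analyze the unmodified process.

\subsection{The Multipliers Follow the Design}

Let $\cY$ be the space of all $y=(y_0,\dots,y_B)$ with $\sum_bA_b^\top y_b=0$. Thus $\sum_{b\ge1}A_b^\top y_b$ is the point of $\Pi$ with coordinates $\rho_0y_0$. The space $\cY$ has dimension $k$ and is parametrized by $y_B$. For $0\le c<B$ define
\[
z_c=y_c-K_cy_{c+1},\qquad j_c=\min\{k,B-c\},\qquad\zeta_c=(z_{c+1},\dots,z_{c+j_c-1},\,y_{c+j_c},\dots,y_B).
\]
The vector $z_c$ is the deviation from the design in block $c$.

\begin{lemma}\label{lem:noise}
With probability $1-o(1)$, for all $y\in\cY$ and $1\le c<B$,
\[
|z_c|\le\frac{C}{\Lambda\sqrt k}|\zeta_c|,\qquad|\bar U_c^\top z_c|\le\frac{C\sqrt k}{\rho_c}|\zeta_c|,\qquad\|z_c\|_\infty\le\frac{C\sqrt k\,2^{j_c}}{\rho_c}|\zeta_c|,
\]
and $|z_0|\le C\sqrt k\,|\zeta_0|/\rho_0$.
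\end{lemma}
\begin{proof}
Let the columns of $Q_c$ be an orthonormal basis of $V_c\cap V_{c-1}^\perp$, chosen as a function of that subspace. By the definition of $A_b$,
\[
0=\sum_{b\le B}y_b^\top N_b-\sum_{b<B}(K_by_{b+1})^\top N_bP_b .
\]
Multiply on the right by $Q_c$. We have $P_bQ_c=Q_c$ for $b<c+k$ and $P_bQ_c=0$ otherwise. Also $N_bQ_c=0$ for $b<c$, and $N_bQ_c=G_bQ_c$ for $b>c$. Let $D_c=N_cQ_c$, and let $\Gamma_c$ stack the matrices $G_bQ_c$ for $b>c$. We obtain
\begin{equation}\label{eq:back}
z_c=-(D_c^\top)^{-1}\,\Gamma_c^\top\zeta_c .
\end{equation}

For $c\ge1$, the matrix $D_c$ has the same singular values as the restriction of $hE_c+G_c$ to $V_{c-1}^\perp$. By (G1), the Gram matrix of its rows is within $C\rho_c\sqrt{n_c}$ of $(h^2+r_c)I$ in norm, except with probability $Ce^{-k}$. By \eqref{eq:sizes} it follows that $\|D_c^{-1}\|\le C/\rho_c$. This also holds for $c=0$.

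Now condition on the restrictions of all the $G_b$ to $V_{b-1}^\perp$. They determine all $V_b$, $Q_b$ and $D_b$, and the matrices $\Gamma_c$ remain independent standard Gaussians. By \eqref{eq:back}, the linear map $y_B\mapsto\zeta_c$ depends only on the $\Gamma_{c'}$ with $c'>c$. So $\Gamma_c^\top$, restricted to the range of this map, is a fresh Gaussian matrix with at most $k$ columns. Let $S$ be a fixed matrix with $q$ rows and $\|S\|\le1$. By (G1), except with probability $e^{-u^2/2}$,
\[
|Sz_c|\le C\rho_c^{-1}(\sqrt q+\sqrt k+u)\,|\zeta_c|\qquad\text{for all }y\in\cY .
\]
Take $S=I$ and $S=\bar U_c^\top$ with $u=\sqrt{2k}$. Take $S$ to be each coordinate functional with $u=\sqrt{2k}\,2^{j_c}$. These choices and \eqref{eq:sizes} give the stated bounds. At most $Ck^2$ rows lie in blocks with $j_c<k$. So the total failure probability is at most $C(B+k^2)e^{-k}+d\exp(-k4^k)=o(1)$.
\end{proof}

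From now on assume the conclusion of Lemma~\ref{lem:noise}. For $y\in\cY$ and $b\ge1$, define the \emph{state} $x_b=4^b\bar U_b^\top y_b\in\R^k$. Then $4^By_B=U_Bx_B$, and
\begin{equation}\label{eq:state}
4^by_b=T_b\Delta_bx_{b+1}+4^bz_b\quad(0\le b<B),\qquad x_b=\Delta_bx_{b+1}+f_b\quad(1\le b<B),
\end{equation}
where $f_b=4^b\bar U_b^\top z_b$. Define $\xi=\xi(y)$ by reading each coordinate at its anchor: $\xi_i=x_{\beta(i)}(i)$. If all $f_b$ were zero, the state would be
\[
\bar x_b(i)=2^{-\max\{\beta(i)-b,\,0\}}\,\xi_i .
\]

Lemma~\ref{lem:zigzag} needs error bounds in two norms, and we prove both at once. Let $(\varphi_b,\|\xi\|_\varphi)$ be either of the pairs
\[
(1,\ \|\xi\|_1)\qquad\text{or}\qquad(2^{\min\{b,b^*\}-1},\ \|\xi\|_\varepsilon),
\]
with $\varphi_0=1$. In both cases $\varphi_b\le\varphi_{b+1}\le2\varphi_b$ and $\|\bar x_b\|_1\le\varphi_b\|\xi\|_\varphi$.

\begin{lemma}\label{lem:track}
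For all $y\in\cY$ and $1\le b\le B$,
\begin{itemize}
\item[a.] $4^b|y_b|\le8\varphi_b\|\xi\|_\varphi$. In particular $y\mapsto\xi$ is an isomorphism from $\cY$ onto $\R^k$.
\item[b.] $\|x_b-\bar x_b\|_1\le(C/\Lambda)\varphi_b\|\xi\|_\varphi$. For $b\le b^*+1$ the factor $C/\Lambda$ can be replaced by $Cd^{-0.4}$.
\item[c.] $4^b\|z_b\|_\infty\le(C\sqrt k/\rho_b)\,\varphi_b\|\xi\|_\varphi$ for $b<B$. The same bound holds for $b=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $X=\max_{b\ge1}4^b|y_b|/\varphi_b$. We first prove (b) and (c) with $X$ in place of $\|\xi\|_\varphi$.

The sequence $4^{-b}\varphi_b$ at least halves at each step. Let $u_c$ be $X$ times its value at $b=c+j_c$. Then $u_c$ is nonincreasing in $c$. The first bound of Lemma~\ref{lem:noise}, applied to fewer than $k$ blocks, gives
\[
|\zeta_c|^2\le\frac{C}{\Lambda^2}\max_{c<b<B}|\zeta_b|^2+2u_c^2 ,
\]
where the maximum of an empty set is zero. Downward induction on $c$ gives $|\zeta_c|\le2u_c\le2\cdot4^{-c}2^{-j_c}\varphi_cX$. Substituting into Lemma~\ref{lem:noise} yields (c), and also
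\[
\|f_c\|_1\le Ck\,2^{-j_c}\varphi_cX/\rho_c .
\]

Solve the recursion \eqref{eq:state} for coordinate $i$, starting from its anchor. The error $x_b(i)-\bar x_b(i)$ equals $-\sum_{\beta(i)\le c<b}f_c(i)$ when $b\ge\beta(i)$. It equals $\sum_{b\le c<\beta(i)}2^{b-c}f_c(i)$ when $b<\beta(i)$. Since $\varphi_c\le\varphi_{c+1}\le2\varphi_c$,
\[
\frac{\|x_b-\bar x_b\|_1}{\varphi_b}\le\sum_{1\le c<\max\{b,b^*\}}\frac{\|f_c\|_1}{\varphi_c}\le CX\sum_{1\le c<\max\{b,b^*\}}\frac{k\,2^{-j_c}}{\rho_c}.
\]
As $\rho_c\ge\Lambda k$, the last sum is at most $(1+B2^{-k})/\Lambda\le2/\Lambda$. For $b\le b^*+1$ it is at most $kb^*d^{-0.45}\le d^{-0.4}$. This gives (b).

Finally, for $b<B$, equation \eqref{eq:state} gives
\[
4^b|y_b|\le2|x_{b+1}|+4^b|z_b|\le\varphi_b\big(4\|\xi\|_\varphi+CX/\Lambda\big).
\]
The same bound holds for $4^B|y_B|=|x_B|$. So $X\le8\|\xi\|_\varphi$ when $\Lambda$ is large. This is (a), and it completes (b) and (c).
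\end{proof}

\subsection{Proof of Theorem \ref{thm:gauss}}

We identify $\cY$ with $\R^k$ through $\xi$ and verify the hypotheses of Lemma~\ref{lem:zigzag}.

\paragraph{Special rows.}
Let $b=1+s\ell$. Define $\hat F_{\ell,j}$ as $M^34^b$ times the entry of $y_b$ in the special row for $F_{\ell,j}$. By \eqref{eq:state}, it differs from $F_{\ell,j}(\Delta_bx_{b+1})$ by at most $M^34^b\|z_b\|_\infty$. The form $F_{\ell,j}$ involves only coordinates anchored at or before $b$. Hence $F_{\ell,j}(\Delta_b\bar x_{b+1})=F_{\ell,j}(\bar x_b)=F_{\ell,j}(\xi)$. Lemma~\ref{lem:track} gives
\[
|\hat F_{\ell,j}-F_{\ell,j}(\xi)|\le C\big(M^2d^{-0.4}+M^3\sqrt k\,d^{-0.45}\big)\varphi_b\|\xi\|_\varphi\le\eta\,\varphi_b\|\xi\|_\varphi .
\]
Here $\varphi_b$ is $1$ or $\varepsilon^{-\ell}$, so this is \eqref{eq:h2}.

\paragraph{The three remaining forms.}
Let $\Sigma=\sum_{b\ge1}4^{-b}\sqrt{m_b}$ and define
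\[
\Phi_\omega=\Sigma^{-1}\sum_{b\ge1}\mathbf 1^\top y_b,\qquad\Phi_t=y_0(2),\qquad\Phi_*=\sqrt k\,\big(\Phi_\omega-y_0(1)\big).
\]
We use Lemma~\ref{lem:track} with the second choice of $\varphi$. The ordinary entries of $y_b$ sum to $4^{-b}\sqrt{m_b}\,x_b(\omega)$. So they contribute to $\Phi_\omega$ a weighted average of the $x_b(\omega)$, with weights at most $4^{1-b}$. By part (b), this average is within $C(d^{-0.4}+2^{-b^*})\|\xi\|_\varepsilon$ of $\omega$. By part (a), the special entries contribute at most $C\sqrt{M/m_1}\,\|\xi\|_\varepsilon$. Since $m_1\ge d^{0.9}$ and $2^{-b^*}\le1/d$, we get $|\Phi_\omega-\omega|\le Cd^{-0.4}\|\xi\|_\varepsilon$.

Next, $y_0=T_0x_1+z_0$, where $x_1(\omega)=\omega$ and $x_1(t)=t$. Also $\bar x_1(i)=\varepsilon^{\lev(i)}\xi_i$. By parts (b) and (c), the errors in $\Phi_t$ and $\Phi_*$ are at most $C\sqrt k\,d^{-0.4}\|\xi\|_\varepsilon$. This proves \eqref{eq:h1}.

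\paragraph{Ordinary rows.}
Let $\xi\in\mathcal B$, so that $\|\xi\|_1\le25k$. Use Lemma~\ref{lem:track} with $\varphi_b=1$, and note that $\sqrt{km_b}/\rho_b\le2/\Lambda$. By \eqref{eq:state}, every ordinary entry of $4^b\sqrt{m_b}\,y_b$ is at least
\[
\omega-\sqrt2\sum_{i\ne\omega}|\xi_i|-\frac C\Lambda\|\xi\|_1\ \ge\ 20k-1-5\sqrt2\,k-\frac{Ck}\Lambda\ >\ 0 .
\]
Hence the solutions $\xi(\tau)$ of Lemma~\ref{lem:zigzag} have $y_b\ge0$ for all $b\ge1$.

\paragraph{From multipliers to the shadow.}
Consider the polygon
\[
Q=\{(\Phi_t,\Phi_*):\ y\in\cY,\ \Phi_\omega=\omega_0,\ y_b\ge0\ \forall b\ge1\}.
\]
By the previous paragraph, its lower boundary over $[-1,1]$ is the graph of $\psi$. The condition $\Phi_\omega=\omega_0$ fixes the sum of the multipliers. So $Q$ is the image of $\operatorname{conv}(a_i)\cap\Pi$ under an invertible affine map, which sends the origin to $(0,\sqrt k\,\omega_0)$. This point lies strictly above the line through any piece of $\psi$, since such a line has height at most $\psi(0)\le1$ at $0$.

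Each piece therefore gives an edge of $\operatorname{conv}(0,a_i)\cap\Pi$ whose line misses the origin. This polygon is the polar of the shadow of $\{x:\ip{a_i}{x}\le1\ \forall i\}$, and such edges correspond to distinct vertices of the shadow. There are at least $M^L=d^{\Omega(H)}$ of them. \qed

\subsection{Proof of Theorem \ref{thm:smooth}}\label{sec:smoothproof}

Let $\gamma$ be the standard Gaussian measure on $\R^d$.

\begin{lemma}\label{lem:convert}
Let $|\mu|\le H$ and $N\ge2$. Conditioned on an event of probability at least $1-N^{-2}$, the law $N(\mu,I_d)$ has density at most $2N^2e^{H^2}$ with respect to $\gamma$. If $a$ has density at most $K$ with respect to $\gamma$, then the direction of $(a,1)$ has density at most $K\sqrt{2e(d+1)}$ with respect to the uniform distribution on $S^d$.
\end{lemma}
\begin{proof}
The likelihood ratio is $\exp(|\mu|^2/2+\ip{a-\mu}{\mu})$. On the event $\ip{a-\mu}{\mu}\le2|\mu|\sqrt{\ln N}$ it is at most $N^2e^{H^2}$.

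Put $z=(d+1)/2$. The uniform distribution on the upper hemisphere corresponds to the density $\Gamma(z)\pi^{-z}(1+|a|^2)^{-z}$ for $a$. The ratio of the Gaussian density to this one is largest at $|a|^2=d$. There it is at most $\sqrt{ez}$, because $\Gamma(z)\ge\sqrt{2\pi}\,z^{z-1/2}e^{-z}$. Passing to the whole sphere costs a factor $2$.
\end{proof}

With $N=n$, this lemma, Theorem~\ref{thm:upper} and Markov's inequality give the Gaussian upper bound in Table~1. For any adaptive choice of means of norm at most $H$, the shadow has size $d^{O(H^2+\log n)}$ with probability at least $1-2/n$.

For the lower bound, put $H^2=\frac12\ln(n/\sigma)$. The smooth adversary privately runs the adversary of Theorem~\ref{thm:gauss}, conditioning each row as in Lemma~\ref{lem:convert} with $N=d$. This changes the law of the run by $o(1)$ in total variation. She hides these rows among harmless ones.

To do so, she first draws a uniform unit vector $u\in\R^d$, independent of the run. Let $S_u$ multiply the $u$-component of a vector by $d^{-3}$. Choose an orthogonal map $O_u$ such that $\Psi=O_uS_u$ maps $\Pi$ onto itself. There are two kinds of constraints.
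\begin{itemize}
\item A \emph{real} constraint is $\ip{\Psi a}{x}\le1$, where $a$ is the next row of the run. Applying $\Psi$ raises the density bound with respect to $\gamma$ by a factor of at most $d^3$. By Lemma~\ref{lem:convert}, the density of this constraint on $S^d$ is at most $d^6e^{H^2}$.
\item A \emph{filler} constraint is uniform on $\{(a,b)\in S^d:\ b\ge0,\ \ip{a}{O_uu}\le-|a|/d\}$. This set has measure $1/4-o(1)$, so the density is at most $5$.
\end{itemize}
While the run lasts, each constraint is real with probability $4d/n$ and a filler otherwise. Afterwards all constraints are fillers. Given the past, the density is at most $4d^7e^{H^2}/n+5\le1/\sigma$, because $e^{H^2}=\sqrt{n/\sigma}\ge d^8$ and $\sigma\le1/10$. So the adversary is $\sigma$-smooth. With probability $1-o(1)$ the run finishes within $n$ steps.

The real constraints define the image of the polyhedron of Theorem~\ref{thm:gauss} under $(\Psi^\top)^{-1}$. Since $\Psi\Pi=\Pi$, the two shadows are linearly isomorphic. For each vertex of the original shadow, fix a preimage $x\ne0$. With probability at least $1/3$ over $u$ we have $\ip{x}{u}\ge|x|/d$. In that case $x'=O_uS_u^{-1}x$ satisfies every filler constraint, because
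\[
\ip{a}{x'}\le|a||x|-\frac{|a|}{d}\cdot d^3\cdot\frac{|x|}{d}\le0\le b .
\]
Then $x'$ still projects to a vertex of the shadow. So the expected fraction of vertices that survive is at least $1/3$. It follows that at least a sixth of them survive with probability at least $1/5$. Decreasing $c_0$ completes the proof. \qed

\appendix
\section{Other Related Work}

\paragraph{Shadow bounds.}
Average-case bounds go back to Borgwardt \cite{Bor87} and Haimovich \cite{Hai83}, and the sign flips in \eqref{eq:flip} are in the spirit of the latter. For oblivious Gaussian perturbations, Huiberts, Lee and Zhang \cite{HLZ23} bound the shadow on a fixed plane by $\nu^{-3/2}\,\mathrm{poly}(d,\log n)$ for $\nu\le1$, and prove polynomial lower bounds. Bach and Huiberts \cite{BH25} obtain dependence $\nu^{-1/2}$ with a partly random plane. Our lower bounds do not address such planes. Perturbations of the right-hand side are used in \cite{KS06,BBHK25}. Shadow bounds for well-conditioned programs with randomized objectives appear in \cite{BR13,DH16}. Small translations, as in Step~1 of Lemma~\ref{lem:arc}, are a standard device in this literature. None of these works lets a constraint depend on the noise in earlier ones.

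\paragraph{Numerical linear algebra.}
Our halving argument resembles the recursive analyses of Gaussian elimination with partial pivoting by Sankar \cite{San04} and by Huang and Tikhomirov \cite{HT24}. There the dependence between rows comes from the pivot rule. The geometric growth of multipliers in our lower bound is the effect behind Kahan's ill-conditioned triangular matrices \cite{Kah66}. The ``adaptive perturbations'' of \cite{DMMM26} are chosen by the algorithm, and are a different notion from ours.

\section{Standard Facts}\label{app:facts}

\begin{itemize}
\item[(G1)] Let $\Gamma$ be a $p\times q$ standard Gaussian matrix. Then $\Pr[\|\Gamma\|>\sqrt p+\sqrt q+u]\le e^{-u^2/2}$ \cite{DS01}. Also $\|\Gamma\Gamma^\top-qI\|\le C(\sqrt{pq}+p)$ with probability at least $1-2e^{-p}$ \cite[Section 4.6]{Ver18}.
\item[(G2)] Let $g$ be a standard Gaussian vector in $\R^q$. Then $\Pr[|\mu+g|\le u]\le u^q$ for every $\mu$, $\Pr[|g|^2\ge u]\le2^{q/2}e^{-u/4}$, and $(\E|g|)^2\ge q-1$. For an $r\times(r-2)$ standard Gaussian matrix, $\vol$ is a product of independent variables $\chi_3,\dots,\chi_r$.
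\item[(G3)] If a matrix with $m$ rows has $\smin<u$, then some row is at distance less than $\sqrt m\,u$ from the span of the others. In particular, by (G2), a shifted $2\times2$ standard Gaussian matrix has $\smin<u$ with probability at most $3u$.
\item[(G4)] Take $r$ independent standard Gaussian vectors in $\R^{r+1}$. Conditioned on the hyperplane that they span, their density with respect to independent standard Gaussians in that hyperplane is proportional to the absolute value of their determinant. This is the linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW08}.
\end{itemize}

\end{document}
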